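# Complete Positivity of Band Matrices with Two Free Diagonal Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix all entries of a symmetric matrix except its first and last diagonal entries $y$ and $z$, and suppose that these two indices are nonadjacent and not isolated in the underlying graph. We call the set of pairs $(y,z)$ which make the matrix completely positive its response. Dickinson and Dür showed that the response of a tridiagonal chain is described by a fractional linear function, and they used this to shorten chains. In this paper we determine all nonempty responses. They are exactly the sets which the map $(y,z)\mapsto(1/y,1/z)$ turns into the strictly positive part of a compact, convex, down-closed semialgebraic subset of the nonnegative quadrant. Each of them is already the response of a matrix of bandwidth less than 1200 whose graph has no clique of size five. The order of this matrix cannot be bounded, and pentadiagonal matrices do not suffice. We also strengthen a theorem of Scheiderer by showing that every closed convex semialgebraic set in the plane has a second-order cone representation of pathwidth at most 17.

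**Key words.** completely positive, band matrix, semialgebraic set, second-order cone, pathwidth

**AMS subject classifications.** 15B48, 15A83, 14P10, 90C22

## 1. Introduction.

Many nonconvex quadratic problems can be written as linear problems over the completely positive cone [4]. The matrices which arise are often sparse, so it is useful to know how far sparsity simplifies this cone.

A matrix is *completely positive* if it is a finite sum of matrices $bb^{\mathsf T}$ with $b\ge0$. The support of each $b$ is then a clique in the graph of the matrix. Hence a part of the matrix which meets the rest only in two nonadjacent indices affects the rest only through the amounts $y$ and $z$ that it takes from their diagonal entries.

Dickinson and Dür [9, sections 4 and 6] studied the case where this part is a chain, that is, a tridiagonal matrix. They found that the least admissible $z$ is a fractional linear function $z(y)$, and deduced that a long chain can be replaced by one with three edges. This suggests two questions. Which functions $z(y)$ occur when the chain is replaced by an arbitrary matrix? Which of them occur for a thickened chain, that is, a matrix of bounded bandwidth?

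We will show that the two questions have the same answer. Leaving aside matrices for which no pair $(y,z)$ is admissible, the functions which occur are precisely

$$z(y)=\frac1{\psi(1/y)},$$

where $\psi:[0,a]\to\mathbb R_+$ is continuous, concave, nonincreasing and semialgebraic, with $a>0$ and $\psi(0)>0$. All of them occur with bandwidth less than 1200 and with cliques of size at most four (Theorem 5.2). The bound does not depend on the algebraic degree of $\psi$ or on the number and type of its singularities. We have not tried to optimize it. The band matrix may have very large order, so the result is not an efficient test for complete positivity.

**Related work.** Drew, Johnson, and Loewy [10] characterized complete positivity for triangle-free graphs, and Shaked-Monderer [17] extended the uniqueness results of [9] to these graphs. Cao, McLaren, and Plosker [5] studied decompositions of tridiagonal and pentadiagonal matrices. Our questions resemble the problem of characterizing the responses of resistor networks [6], from which we take the terminology. We know of no earlier treatment of them for complete positivity.

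Scheiderer proved that convex semialgebraic sets in the plane have semidefinite representations [14], and that for closed sets inequalities of size two suffice [15]. These theorems do not restrict the pattern in which the inequalities share variables. We need a band pattern, so section 3 gives a different proof, which yields an absolute bound on the pathwidth. It uses three known devices: patching local representations by convex hulls, as done by Helton and Nie [12], representing rational powers by geometric means [2], and a normalization of algebraic power series found in Furstenberg [11].

The linear part of our matrix construction is in the spirit of the universality theorem of De Loera and Onn [7] for three-way transportation polytopes. Our octahedra are the familiar $2\times2\times2$ moves on three-way tables [8]. The use of a kernel to impose linear equations on all vectors of a decomposition appears, for example, in [4].

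**Notation.** We write $\mathcal S^n$ for the symmetric matrices of order $n$, $\mathcal C^*$ for the completely positive cone, and $X\succeq0$ if $X$ is positive semidefinite. Up to order four, a matrix is completely positive if and only if it is nonnegative and positive semidefinite [13].

The graph of $A$ has an edge $ij$ whenever $i\neq j$ and $A_{ij}\ne0$. The *bandwidth* of $A$ is the largest value of $|i-j|$ on an edge. Unit vectors are denoted by $e_i$, we put $E_i=e_ie_i^{\mathsf T}$, and $\mathbf 1_T$ is the indicator vector of a set $T$. For standard facts on semialgebraic sets we refer to [3].

## 2. Pieces and their responses.

A *piece* with $k$ terminals is a matrix $A\in\mathcal S^n$ with distinguished indices $\tau_1,\dots,\tau_k$ such that the principal submatrix on these indices is zero but none of their rows is zero. When $k=2$ we always take $\tau_1=1$ and $\tau_2=n$. The *response* of $A$ is

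$$\mathcal R(A)=\Big\{y\in\mathbb R^k \;\Big|\; A+\sum_i y_iE_{\tau_i}\in\mathcal C^*\Big\}\subseteq\mathbb R^k_{++}.$$

Suppose that $X=A+Y$, where $A$ and $Y$ overlap only in the terminals, and the terminals are pairwise nonadjacent in $X$. Every clique then lies on one side. Thus $X\in\mathcal C^*$ if and only if $Y-\sum_iy_iE_{\tau_i}\in\mathcal C^*$ for some $y\in\mathcal R(A)$, and pieces with equal responses are interchangeable.

A *convex corner* is a compact convex set $K\subseteq\mathbb R^k_+$ with nonempty interior such that $0\le x'\le x\in K$ implies $x'\in K$. For $y\in\mathbb R^k_{++}$ we write $1/y$ for the vector of reciprocals.

**THEOREM 2.1.** *If $\mathcal R(A)\neq\emptyset$, then there is a semialgebraic convex corner $K(A)$ such that*

$$\mathcal R(A)=\{y\in\mathbb R^k_{++}\mid 1/y\in K(A)\}.$$

*Proof.* List the terminals first, and write

$$A=\begin{pmatrix}0&C\\C^{\mathsf T}&B\end{pmatrix},\qquad \widehat A(x)=\begin{pmatrix}\operatorname{Diag}(x)&\operatorname{Diag}(x)C\\C^{\mathsf T}\operatorname{Diag}(x)&B\end{pmatrix}.$$

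Let $K(A)=\{x\mid\widehat A(x)\in\mathcal C^*\}$. For $x=1/y$, congruence by $\operatorname{Diag}(x)\oplus I$ takes $A+\sum_iy_iE_{\tau_i}$ to $\widehat A(x)$. This gives the formula for $\mathcal R(A)$.

The map $\widehat A$ is affine, so $K(A)$ is closed and convex. It is semialgebraic by the theorems of Carathéodory and Tarski–Seidenberg. It is bounded because $x_i\ge0$ and $x_i^2C_{ij}^2\le x_iB_{jj}$, and no row of $C$ is zero.

Replacing a row and the corresponding column by zeros preserves complete positivity. Hence any coordinate of a point of $K(A)$ may be replaced by zero, and by convexity it may be decreased to any nonnegative value. As $K(A)$ contains a strictly positive point, it has nonempty interior. ∎

Without triangles few corners occur. A nonnegative symmetric matrix with a triangle-free graph is completely positive if and only if negating its off-diagonal entries gives a positive semidefinite matrix [10]. Taking a generalized Schur complement, we see that a nonempty response of a triangle-free piece with two terminals has the form

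$$\{(y,z)\mid y\ge a,\ z\ge b,\ (y-a)(z-b)\ge c^2\}.\tag{2.1}$$

## 3. Lifts of bounded width.

By a *lift* of $S\subseteq\mathbb R^d$ we mean a finite system of $2\times2$ linear matrix inequalities, in $d$ *output* variables and some auxiliary variables, whose solution set projects onto $S$. Linear inequalities and equations are included as diagonal cases. The lift is *bounded* if its solution set is bounded.

The lift has *width* $r$ if there is a sequence of sets of at most $r$ variables, called *bags*, with the following properties:

(a) The variables of each inequality lie in a common bag.

(b) The bags containing any given variable are consecutive.

(c) Every bag contains the outputs.

In particular, the graph joining variables which occur in a common inequality has pathwidth at most $r-1$. By (c), an invertible affine change of the outputs preserves the width. We put $\operatorname{cone}(S)=\{(hx,h)\mid h\ge0,\ x\in S\}$.

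**LEMMA 3.1.** *Let $S_1,\dots,S_m\subseteq\mathbb R^d$ be nonempty and have bounded lifts of width $r$.*

(a) *Each $\operatorname{cone}(S_j)$ has a lift of width $r+1$ in which all variables are bounded in absolute value by a constant times $h$.*

(b) *The convex hull of $S_1\cup\dots\cup S_m$ has a bounded lift of width $r+2d+2$.*

*Proof.* For (a), add redundant bounds $-N\le t\le N$, with $N>0$, for every variable $t$. Then multiply all constant terms by a new variable $h$. The bounds force $h\ge0$, and for $h=0$ they force all variables to vanish. For $h>0$ we divide by $h$ to recover the original system.

For (b), introduce vectors $s_0,\dots,s_m\in\mathbb R^{d+1}$ and require

$$s_0=0,\qquad s_j-s_{j-1}\in\operatorname{cone}(S_j),\qquad s_m=(x,1).$$

Substitute $s_j-s_{j-1}$ for the outputs of the $j$th lift from (a), and list these lifts one after another. A bag then consists of $x$, $s_{j-1}$, $s_j$ and at most $r-d$ further variables. The last coordinates of the differences are nonnegative and sum to one, so the lift is bounded. ∎

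We next treat a binomial whose quadratic term dominates.

**LEMMA 3.2.** *Let $p\ge3$ be an integer, and let $c\in\mathbb R$ and $\rho>0$ satisfy $|c|\binom p2\rho^{p-2}\le1$. Put $m_0=1$ and $m_1=s$, and consider the constraints*

$$m_2\le\rho^2,\qquad \rho^jH_0\pm H_j\succeq0\quad(1\le j\le p-2),\qquad\text{where } H_j=\begin{pmatrix}m_j&m_{j+1}\\m_{j+1}&m_{j+2}\end{pmatrix}.$$

*Their solution set is bounded, it contains the point $m_j=s^j$ whenever $|s|\le\rho$, and every solution satisfies $m_2+cm_p\ge s^2+cs^p$.*

*Proof.* For $m_j=s^j$ we have $H_j=s^jH_0$ and $H_0\succeq0$, which proves the second claim. In any solution, the case $j=1$ gives $H_0\succeq0$ and $|s|\le\rho$. Thus $H_0$ is bounded, and hence so is every $H_j$.

Put $g_j=m_{j+2}-2sm_{j+1}+s^2m_j$. Testing the inequalities on the vector $(-s,1)^{\mathsf T}$ gives $|g_j|\le\rho^jg_0$. Solving the recurrence which defines the $g_j$ gives

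$$m_p-s^p=\sum_{j=0}^{p-2}(p-1-j)\,s^{p-2-j}g_j.$$

Therefore $|c|\,|m_p-s^p|\le|c|\binom p2\rho^{p-2}g_0\le g_0=m_2-s^2$. ∎

**LEMMA 3.3.** *Let $P$ be a polynomial in $d$ variables whose Hessian at $0$ is positive definite. For all sufficiently small $\delta>0$, the set*

$$\{(v,\eta)\mid \|v\|_\infty\le\delta,\ P(v)\le\eta\}$$

*has a lift of width $d+8$ whose auxiliary variables are bounded.*

*Proof.* Every homogeneous polynomial is a linear combination of powers of linear forms. Write the terms of $P$ of degree at least three in this way, using linear forms $\ell_j$. For small $\varepsilon>0$, the quadratic part of $P$ minus $\varepsilon\sum_j\ell_j^2$ is a sum of squares of linear forms. Adding these forms to the list, with $c_j=0$, we obtain

$$P=P_1+\varepsilon\sum_{j=1}^J\big(\ell_j^2+c_j\ell_j^{p_j}\big),\qquad P_1\text{ affine},\quad p_j\ge3.\tag{3.1}$$

Choose $\rho$ so that Lemma 3.2 applies to every summand, and then $\delta$ so that $|\ell_j|\le\rho$ on the box for all $j$. For each $j$ take a new copy of the system of Lemma 3.2, with $m_1^{(j)}=\ell_j(v)$. Add the box constraints and

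$$\sigma_0=P_1(v),\qquad\sigma_j=\sigma_{j-1}+\varepsilon\big(m^{(j)}_2+c_jm^{(j)}_{p_j}\big),\qquad\sigma_J\le\eta.$$

By Lemma 3.2 this is a lift with bounded auxiliary variables. The bags for the $j$th summand consist of $v,\eta,\sigma_{j-1},\sigma_j,m_1^{(j)},m_2^{(j)}$ and three consecutive variables $m_i^{(j)}$. ∎

One more variable lets us pass from polynomials to algebraic functions.

**LEMMA 3.4.** *Let $F(t)=at^2+\cdots$, with $a>0$, be a convergent power series which is algebraic over $\mathbb R(t)$. For all sufficiently small $\delta>0$, the set*

$$S_F=\{(t,\eta)\mid0\le t\le\delta,\ F(t)\le\eta\le1\}$$

*has a bounded lift of width $10$.*

*Proof.* Let $\Gamma(t,u)$ be a nonzero polynomial of least degree in $u$ with $\Gamma(t,F(t))=0$. Then $\Gamma_u(t,F(t))$ is nonzero, say of order $\nu$ in $t$. Multiplying $\Gamma$ by $t^2$, we may assume that $\nu\ge2$.

Write $F=U+t^\nu\zeta_0(t)$, where $U$ is the Taylor polynomial of degree $\nu$ and $\zeta_0(0)=0$. For some polynomial $\Theta$ we have

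$$\Gamma(t,U+t^\nu\zeta)=\Gamma(t,U)+t^\nu\zeta\,\Gamma_u(t,U)+t^{2\nu}\zeta^2\Theta(t,\zeta).$$

As $U-F=O(t^{\nu+1})$, the polynomial $\Gamma_u(t,U)$ has order exactly $\nu$. Substituting $\zeta=\zeta_0(t)$ shows that $\Gamma(t,U)=O(t^{2\nu+1})$. Therefore $G(t,\zeta)=t^{-2\nu}\Gamma(t,U+t^\nu\zeta)$ is a polynomial with

$$G(t,\zeta_0(t))=0,\qquad G_\zeta(0,0)\ne0.$$

Define

$$\Phi_\pm(t,\zeta)=U(t)+t^\nu\zeta+G^2\pm\varepsilon G.$$

For $\varepsilon=0$ the quadratic part is $at^2$ plus the square of the linear part of $G$, which is positive definite. Fix $\varepsilon>0$ so small that both Hessians at the origin remain positive definite.

Choose $\delta'$ so that Lemma 3.3 applies to $\Phi_+$ and $\Phi_-$ on the box of radius $\delta'$, and so that $|G_\zeta|\ge\kappa>0$ on this box. Let $\delta\le\delta'$ satisfy $\delta^\nu\le\varepsilon\kappa$ and $|\zeta_0|\le\delta'$ on $[0,\delta]$. For $0\le t\le\delta$ and $|\zeta|\le\delta'$ we get

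$$\max\{\Phi_+,\Phi_-\}\ge F(t)+t^\nu(\zeta-\zeta_0(t))+\varepsilon\kappa|\zeta-\zeta_0(t)|\ge F(t),$$

with equality at $\zeta=\zeta_0(t)$. Hence $S_F$ is the projection of the set given by

$$0\le t\le\delta,\qquad|\zeta|\le\delta',\qquad\Phi_\pm(t,\zeta)\le\eta\le1.$$

We list the two lifts from Lemma 3.3 one after the other. They share only $t$, $\zeta$ and $\eta$, so the width is $10$. ∎

The next lemma deals with points of zero or infinite curvature.

**LEMMA 3.5.** *Let $F$ be as in Lemma 3.4, and let $p>q\ge1$ be integers. For all sufficiently small $\delta>0$ there is a set $S$ with a bounded lift of width $12$ such that*

$$\{(t^q,t^{p-2}F(t))\mid0\le t\le\delta\}\subseteq S\subseteq\{(t^q,\eta)\mid0\le t\le\delta,\ \eta\ge t^{p-2}F(t)\}.$$

*Proof.* Take $\delta$ so small that Lemma 3.4 applies, $F\le1$ on $[0,\delta]$, and $F(t)/t$ is positive and increasing on $(0,\delta]$. Let $S$ be the set of $(x,\eta)$ for which the following system is solvable:

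$$n_0=1,\quad n_q=x,\quad\begin{pmatrix}n_{j-1}&n_j\\n_j&n_{j+1}\end{pmatrix}\succeq0\ \ (1\le j\le p-2),\quad(n_{p-1},\eta,n_{p-2})\in\operatorname{cone}(S_F).$$

The choice $n_j=t^j$ proves the first inclusion.

Now consider any solution. If $n_1=0$, then $n_1=\dots=n_{p-1}=0$, where for the last term we use $n_{p-1}\le\delta n_{p-2}$. Thus $x=0$ and $\eta\ge0$, as required.

Otherwise all $n_j$ are positive. The ratios $n_j/n_{j-1}$ are nondecreasing, and the last of them, say $\tau$, is at most $\delta$. For $t=x^{1/q}$ this gives $t\le\tau$ and $n_{p-1}\ge t^{p-1}$. Consequently

$$\eta\ge n_{p-2}F(\tau)=n_{p-1}\frac{F(\tau)}\tau\ge t^{p-2}F(t).$$

In both cases $n_j\le\delta^j$, so the lift is bounded by Lemma 3.1(a). As bags we take the sets $\{x,\eta,n_{j-1},n_j,n_{j+1}\}$, followed by the bags for $\operatorname{cone}(S_F)$ with $x$ added. ∎

**THEOREM 3.6.** *Every closed convex semialgebraic set $K\subseteq\mathbb R^2$ has a lift of width $18$. If $K$ is compact, then the lift can be chosen bounded.*

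*Proof.* Polyhedra need no auxiliary variables, so we may assume that $K$ has nonempty interior and contains no line.

Suppose first that $K$ is compact, and consider a short boundary arc leaving a given boundary point in one of the two directions. We claim that its convex hull has a bounded lift of width $12$. This is clear if the arc can be taken to be a segment.

Otherwise, choose affine coordinates with the point at the origin, the one-sided tangent along the positive first axis, and $K$ in the upper half-plane. The arc is then the graph of a convex semialgebraic function $f$ with $f(x)>0$ for $x>0$ and $f(x)=o(x)$. By Puiseux's theorem,

$$f(t^q)=t^pg(t)$$

for some integers $p>q\ge1$ and a convergent algebraic series $g$ with $g(0)>0$. Apply Lemma 3.5 to $F=t^2g$, shortening the arc accordingly, and add the linear inequality given by the chord of the arc. This proves the claim.

The two arcs at a boundary point together form a neighborhood of it in the boundary. Hence finitely many arcs cover the boundary, and $K$ is their convex hull. Lemma 3.1(b) gives a bounded lift of width $12+4+2=18$.

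If $K$ is unbounded, then the closure of $\operatorname{cone}(K)$ is pointed. It is therefore linearly isomorphic to $\operatorname{cone}(K')$ for a compact convex semialgebraic $K'\subseteq\mathbb R^2$, and so has a lift of width $19$. Substituting $1$ for its last output gives a lift of $K$ of width $18$. ∎

## 4. Matrices built from octahedra.

In this section we turn systems of inequalities into pieces. For $p,q\ge0$ let $p:q=pq/(p+q)$ be the parallel sum [1], with $0:0=0$. It is nondecreasing in both arguments and at most $\min\{p,q\}$. Computing a determinant shows that

$$\begin{pmatrix}p-h&h\\h&q-h\end{pmatrix}\in\mathcal C^*\iff0\le h\le p:q.\tag{4.1}$$

A *signed sum* is an expression $\ell=\gamma_\ell\pm t_i\pm t_j\pm\cdots$, where $\gamma_\ell\in\mathbb R$ and variables may be repeated. An *elementary system* with parameters $x_1,\dots,x_k$ is a finite list of constraints of the following types:

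(I) $\ell\ge0$.

(II) $\ell\ge x_i$, with exactly one such constraint for each $i$.

(III) $\ell_1,\dots,\ell_4\ge0$ and $(\ell_1:\ell_2)+(\ell_3:\ell_4)\ge c$, where $c>0$ is a constant.

We require that each variable occurs at most four times with each sign. Signed sums in different positions of the list are regarded as different.

The vertices of our graph will have three colors. A triangle is *rainbow* if it has one vertex of each color. An *octahedron* is a complete tripartite graph with two vertices of each color. Its eight triangles, or *faces*, can be given signs $\pm1$ so that faces sharing an edge have opposite signs. Disjoint faces then also have opposite signs.

**METHOD 4.1.** *Given an elementary system and a number $N>0$, construct a graph $\mathcal G$ and a piece $A$ as follows.*

(a) *For each variable take a new octahedron with signed faces.*

(b) *For each constraint of type (I) or (II) take a new rainbow triangle $T_\ell$. For each constraint of type (III) take new vertices $a,a'$ of the first color, $b,b'$ of the second, and $u,v$ of the third. Make $abuv$ and $a'b'uv$ cliques, and let $T_{\ell_1},\dots,T_{\ell_4}$ be $abu$, $abv$, $a'b'u$, $a'b'v$.*

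(c) *For each occurrence of $\pm t_j$ in a signed sum $\ell$, choose an unused face $F$ of that sign in the octahedron of $t_j$. Take a new rainbow triangle $D$, called a link, and join each of its vertices to the differently colored vertices of $F$ and of $T_\ell$. This completes $\mathcal G$.*

(d) *Give the links and the used faces weight $\omega=0$, each $T_\ell$ weight $\omega=\gamma_\ell$, and all other rainbow triangles weight $\omega=N$. If the ends of an edge $ij$ have different colors, let $B_{ij}$ be the total weight of the rainbow triangles containing it. On each edge $uv$ from (b) put $B_{uv}=c$. On nonedges put $B_{ij}=0$.*

(e) *Let $M_{ij}=1$ if $i$ and $j$ have the same color, and $M_{ij}=-\frac12$ otherwise. Put $B_{ii}=-\sum_{j\ne i}M_{ij}B_{ij}$.*

(f) *Obtain $A$ from $B$ by adding, for each constraint $\ell\ge x_i$, a terminal $\tau_i$ whose row is $\mathbf 1_{T_\ell}^{\mathsf T}$.*

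**LEMMA 4.2.** *The maximal cliques of $\mathcal G$ are the cliques of size four from step (b) and the rainbow triangles not contained in these. The graph of $A$ has no clique of size five.*

*Proof.* Deleting the links leaves the disjoint union of the graphs from steps (a) and (b). A clique which meets a link $D$ lies in $D\cup F\cup T_\ell$. There are no edges between $F$ and $T_\ell$, so it lies in $D\cup F$ or in $D\cup T_\ell$, and both sets induce octahedra. Finally, each terminal has only three neighbors. ∎

We call a nonnegative weighting $\omega'$ of the rainbow triangles *admissible* if it gives each edge the same total weight as $\omega$ does.

**LEMMA 4.3.** *If $\omega'$ is admissible, then there is a real vector $t$ with $\omega'(T_\ell)\le\ell(t)$ for all $\ell$. Conversely, if $\|t\|_\infty\le N$ and all $\ell(t)\ge0$, then some admissible $\omega'$ has $\omega'(T_\ell)=\ell(t)$ for all $\ell$.*

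*Proof.* The sign function of an octahedron has total zero on every edge. We claim that every weighting with this property is a linear combination of the sign functions of the octahedra from step (a) and of the octahedra $D\cup F$ and $D\cup T_\ell$.

Each of the six edges between $D$ and $F$ lies in exactly two triangles, so the weights alternate in sign around the six faces of $D\cup F$ other than $D$ and $F$. Subtracting a multiple of the sign function makes these six weights zero. Do the same for $D\cup T_\ell$, and repeat for all links.

What remains is supported on the links, the triangles $T_\ell$ and the faces from step (a). Each link and each $T_\ell$ has an edge in no other of these triangles, so it has weight zero. On each octahedron from step (a) we are left with a multiple of its sign function. This proves the claim.

Apply the claim to $\omega'-\omega$, and let $t_j$ be the coefficient of the $j$th octahedron from step (a). For an occurrence $\sigma t_j$, where $\sigma=\pm1$, let $s$ and $s'$ be the coefficients of $D\cup F$ and $D\cup T_\ell$. Here we take the signs to be positive on $D$ and on $T_\ell$, respectively. Then

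$$\omega'(F)=\sigma t_j-s,\qquad\omega'(D)=s-s',\qquad\omega'(T_\ell)=\gamma_\ell+\sum s',$$

where the sum is over the occurrences in $\ell$. Nonnegativity gives $s'\le s\le\sigma t_j$, and so $\omega'(T_\ell)\le\ell(t)$.

For the converse take $s=s'=\sigma t_j$. Every weight is then of the form $0$, $\ell(t)$ or $N\pm t_j$. ∎

**THEOREM 4.4.** *Let $A$ be given by Method 4.1, let $y\in\mathbb R^k_{++}$, and put $x=1/y$. If $y\in\mathcal R(A)$, then the elementary system has a solution. If it has a solution with $\|t\|_\infty\le N$, then $y\in\mathcal R(A)$.*

*Proof.* The matrix $M$ is the Gram matrix obtained by assigning to the three colors three planar unit vectors with sum zero. Thus $M\succeq0$, and $Mw=0$ if and only if $w$ has the same sum on each color. Step (e) gives $\operatorname{trace}(MB)=0$.

Let $y\in\mathcal R(A)$ and take a decomposition of $A+\sum_iy_iE_{\tau_i}$ into nonnegative vectors. Deleting the terminal coordinates gives $B=\sum ww^{\mathsf T}$, where each $w$ is supported on a clique of $\mathcal G$ and satisfies $Mw=0$. By Lemma 4.2, each nonzero $w$ lies in a unique maximal clique. It has the form $\beta\mathbf 1_T$ if this clique is a triangle $T$, and $\beta\mathbf 1_{abu}+\beta'\mathbf 1_{abv}$ if it is $abuv$, with $\beta,\beta'\ge0$.

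For a triangle $T$ which is a maximal clique, put $\omega'(T)=\sum\beta^2$. For a clique $abuv$, put

$$Z=\sum\begin{pmatrix}\beta\\\beta'\end{pmatrix}\begin{pmatrix}\beta\\\beta'\end{pmatrix}^{\mathsf T},\qquad\omega'(abu)=Z_{11}+Z_{12},\qquad\omega'(abv)=Z_{22}+Z_{12},$$

and define $Z'$ and the weights for $a'b'uv$ in the same way. The clique $abuv$ contributes $\omega'(abu)$ to the edges $au$ and $bu$, it contributes $\omega'(abv)$ to $av$ and $bv$, and it contributes their sum to $ab$. Hence $\omega'$ is admissible. On the edge $uv$, (4.1) gives

$$c=Z_{12}+Z'_{12}\le\big(\omega'(T_{\ell_1}):\omega'(T_{\ell_2})\big)+\big(\omega'(T_{\ell_3}):\omega'(T_{\ell_4})\big).$$

For a constraint $\ell\ge x_i$, the vectors which meet $\tau_i$ have the form $\alpha e_{\tau_i}+\beta\mathbf 1_{T_\ell}$, with $\sum\alpha^2=y_i$ and $\sum\alpha\beta=1$. The Cauchy–Schwarz inequality gives $\omega'(T_\ell)\ge x_i$.

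Thus all constraints hold with $\omega'(T_\ell)$ in place of $\ell$. They are preserved when these values increase, so the vector $t$ from Lemma 4.3 is a solution.

Conversely, let $t$ be a solution with $\|t\|_\infty\le N$, and take $\omega'$ from Lemma 4.3. For each constraint of type (III), write $c=h+h'$ with $0\le h\le\ell_1:\ell_2$ and $0\le h'\le\ell_3:\ell_4$. By (4.1) there are completely positive $Z$ and $Z'$ with these off-diagonal entries and the required row sums.

Reversing the construction above, we obtain nonnegative vectors $w$ with $Mw=0$ such that $B'=\sum ww^{\mathsf T}$ agrees with $B$ off the diagonal. Since $MB'=0$, step (e) shows that the diagonals agree as well.

Finally, for each constraint $\ell\ge x_i$, split off $x_i\mathbf 1_{T_\ell}\mathbf 1_{T_\ell}^{\mathsf T}$ from the term belonging to $T_\ell$. Replace it by $bb^{\mathsf T}$, where $b=\sqrt{y_i}\,e_{\tau_i}+\sqrt{x_i}\,\mathbf 1_{T_\ell}$. This gives a decomposition of $A+\sum_iy_iE_{\tau_i}$. ∎

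## 5. Reducing bandwidth.

Elementary systems allow only the coefficients $\pm1$. We now show that constraints of type (III) supply both arbitrary real coefficients and matrix inequalities, while keeping the band structure.

**THEOREM 5.1.** *Let $S\subseteq\mathbb R^k$ have a bounded lift of width $r$. Then there is a piece $A$ of bandwidth less than $48(r+7)$, with no clique of size five, such that*

$$\mathcal R(A)=\{y\in\mathbb R^k_{++}\mid1/y\le v\text{ for some }v\in S\}.$$

*If the lift has rational coefficients, then $A$ can be chosen rational.*

*Proof.* By repeating bags, we assign at most one inequality to each bag. We compute the three entries of that inequality in turn, starting from the constant term and adding one term at a time. This replaces it by a sequence of *instructions* of the forms

$$t=\gamma,\qquad t=t'\pm t'',\qquad t=\lambda t'\ \ (\lambda>0),\qquad\begin{pmatrix}t_1&t_2\\t_2&t_3\end{pmatrix}\succeq0.$$

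At most five additional variables are needed at any time: two finished entries, an old sum, a product and a new sum. We also add an instruction $v_i\ge x_i$ for each output $v_i$. For $k=2$ we place one of these first and the other last. We now have bags of size at most $r+5$, each with at most one instruction. Let $N$ be a positive integer which bounds the absolute values of all variables on the solution set.

An instruction of either of the first two kinds is a pair of constraints of type (I). We replace $t=\lambda t'$ by the constraint of type (III)

$$\big((N+t'):(\lambda N+t)\big)+\big((N-t'):(\lambda N-t)\big)\ge(2N):(2\lambda N).\tag{5.1}$$

To justify this, put $\theta=\lambda/(1+\lambda)$. For $p,q\ge0$ we have

$$(p+q)\big(\theta^2p+(1-\theta)^2q-(p:q)\big)=(\theta p-(1-\theta)q)^2.$$

Hence $p:q\le\theta^2p+(1-\theta)^2q$, with equality exactly when $q=\lambda p$. These upper bounds for the two terms on the left of (5.1) add up to its right-hand side. Thus (5.1) holds if and only if $t=\lambda t'$ and $|t'|\le N$.

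For a matrix instruction we introduce a variable $s$ and require

$$s\pm t_2\ge0,\qquad\big((t_1+s):(t_3+s)\big)+\big((2N-s-s):(2N-s-s)\big)\ge N.$$

The second parallel sum equals $N-s$. By (4.1), these constraints say that $|t_2|\le s\le N$, $t_1,t_3\ge0$ and $s^2\le t_1t_3$, as required. This bag has only four additional variables, namely $t_1,t_2,t_3,s$.

Next we give every bag its own copies of its variables. Copies in consecutive bags are equated by two constraints of type (I). A variable $s$ belongs to just one bag and occurs four times with each sign. Every other copy occurs at most three times with each sign. The system is therefore elementary, and Lemma 4.2 and Theorem 4.4 give a piece with the required cliques and response. All steps preserve rationality.

It remains to order the vertices. For each bag we form a layer containing the following:

(a) The octahedra of its variables, with $6$ vertices per variable.

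(b) The triangles and links for the equations with the next bag, with at most $18$ vertices per variable.

(c) The vertices belonging to its instruction, including any terminal. The largest case is a matrix instruction, with $12$ vertices from step (b) of Method 4.1 and $12$ links, so $48$ vertices in all.

A layer has at most $24(r+5)+48=24(r+7)$ vertices. Every edge lies within a layer or joins consecutive layers. Numbering layer by layer gives bandwidth less than $48(r+7)$, and for $k=2$ the terminals can be numbered first and last. ∎

We can now answer both questions from the introduction.

**THEOREM 5.2.** *For a nonempty set $\mathcal R\subseteq\mathbb R^2_{++}$ the following are equivalent:*

(a) *$\mathcal R$ is the response of a piece.*

(b) *$\mathcal R=\{(y,z)\in\mathbb R^2_{++}\mid(1/y,1/z)\in K\}$ for a semialgebraic convex corner $K$.*

(c) *$\mathcal R$ is the response of a piece of bandwidth less than $1200$ whose graph has no clique of size five.*

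*Proof.* The implication (a) ⇒ (b) is Theorem 2.1, and (c) ⇒ (a) is immediate. If (b) holds, then $K$ has a bounded lift of width $18$ by Theorem 3.6. As $K$ is a corner, Theorem 5.1 gives (c), with the bound $48\cdot25=1200$. ∎

Taking $\psi$ to be the upper boundary function of $K$ gives the description of $z(y)$ in section 1. For example, $z(y)=(1-y^{-m})^{-1/m}$ occurs for every rational $m\ge1$, with a bandwidth bound independent of $m$.

For chains it is the length which can be reduced to a constant [9]. For general pieces the bandwidth can be, but the length cannot.

**COROLLARY 5.3.** *For every $n_0$ there is a piece $A$ with two terminals and bandwidth less than $1200$ such that $K(A)$ is a polygon with more than four vertices, and no piece of order at most $n_0$ has the same response.*

*Proof.* As $A'$ ranges over the pieces of order at most $n_0$ with nonempty response, the sets of extreme points of $K(A')$ form a semialgebraic family. The finite members of such a family have bounded cardinality. A corner is the closure of its strictly positive part, so it is determined by the response. Now apply Theorem 5.2 to a polygonal corner with sufficiently many vertices. ∎

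## 6. Pentadiagonal matrices.

In this section we show that bandwidth two is not enough in Theorem 5.2.

**THEOREM 6.1.** *Let $A$ be a piece of order $n\ge6$ and bandwidth at most two, with terminals $1$ and $n$ and nonempty response. Then the boundary of $K(A)$ contains no segment of negative slope.*

*Proof.* Write $\widehat A(x)=\widehat A(0)+x_1P+x_2Q$, where $P$ is supported on the first row and column and $Q$ on the last. We have $x\in K(A)$ if and only if $\widehat A(x)=\sum_{v=2}^{n-1}X_v$ for some nonnegative positive semidefinite blocks $X_v$ supported on $\{v-1,v,v+1\}$.

Suppose that a segment of negative slope exists. Let $\mathcal F$ be the convex set of all such tuples $(x,(X_v))$ with $x$ on the segment, and fix a tuple in its relative interior. Let $V_v$ be the space of symmetric matrices which have range inside that of $X_v$ and vanish wherever $X_v$ does. These are exactly the directions in which $X_v$ can be moved both ways while staying nonnegative and positive semidefinite. In particular, the blocks of any tuple in $\mathcal F$ differ from ours by elements of the spaces $V_v$. Moving along the segment gives

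$$\sum_vD_v=\xi_1P+\xi_2Q,\qquad D_v\in V_v,\quad\xi_1\ne0.$$

On the other hand $P\notin\sum_vV_v$, since otherwise $x+(\varepsilon,0)\in K(A)$ for small $\varepsilon>0$.

Call an index $i$ *loose* if $e_i$ is in the range of some block. A small multiple of $E_i$ can then be moved to any other block containing $i$ without leaving $\mathcal F$. So $E_i\in V_v$ for every such block.

For $v\in\{3,4\}$ we have $(D_v)_{v-1,v+1}=0$. We say that $D_v$ *splits* if $D_v=D_v^-+D_v^+$, where $D_v^\pm\in V_v$ is supported on $\{v,v\pm1\}$. It clearly splits if $X_v$ has rank $0$, $1$ or $3$.

Suppose that $X_v$ has rank two, with kernel spanned by $(k_1,k_2,k_3)$. If $k_2\ne0$, then its range is spanned by $w=(k_2,-k_1,0)^{\mathsf T}$ and $w'=(0,-k_3,k_2)^{\mathsf T}$. The zero corner entry makes $D_v$ a combination of $ww^{\mathsf T}$ and $w'w'^{\mathsf T}$, so it splits. It also splits if $k_2=k_1k_3=0$. In the remaining case the range is spanned by $(0,1,0)^{\mathsf T}$ and $(k_3,0,-k_1)^{\mathsf T}$, with $k_1k_3\neq0$. We conclude the following:

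(∗) If $D_v$ does not split, then $v$ is loose, $v\pm1$ are not loose, and $D_v$ has zero diagonal entries at $v\pm1$.

If $D_v$ splits, then comparing supports gives a number $\mu_v$ with

$$\sum_{u<v}D_u+D_v^-=\xi_1P+\mu_vE_v,\qquad D_v^++\sum_{u>v}D_u=\xi_2Q-\mu_vE_v.\tag{6.1}$$

Since $P\notin\sum_uV_u$, in this case $\mu_v\ne0$ and $v$ is not loose.

Suppose that $D_3$ does not split. By (∗), index $3$ is loose, index $4$ is not, and $D_4$ splits. Then $D_4^-$ is a multiple of $E_3$, so $\mu_4=(D_3)_{44}+(D_4^-)_{44}=0$, a contradiction. If $D_4$ does not split, then the second equation in (6.1) gives $\mu_3=0$ in the same way.

Hence both matrices split, neither $3$ nor $4$ is loose, and

$$D_3^++D_4^-=\mu_4E_4-\mu_3E_3.$$

As neither index is loose, each term on the left has rank at most one. The right-hand side has rank two. So $D_3^+=\pm ww^{\mathsf T}$ and $D_4^-=\pm w'w'^{\mathsf T}$, where $w,w'$ are linearly independent and both have support $\{3,4\}$.

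It follows that $(X_3)_{34}$ and $(X_4)_{34}$ are positive. We can therefore move a small multiple of $ww^{\mathsf T}$ from $X_3$ to $X_4$ without leaving $\mathcal F$. The range of $X_4$ must then contain both $w$ and $w'$, so $4$ is loose. This is again a contradiction. ∎

A polygonal corner with more than four vertices has a side of negative slope. Thus Corollary 5.3, with $n_0=5$, gives a response which no pentadiagonal piece has.

## 7. Other numbers of terminals.

With one terminal the response is determined by its least element. This is the number needed in [9, Theorem 3.1] to split a matrix at a cut vertex. For a rational chain it is rational, whereas for rational band matrices it need not even be expressible by radicals.

**THEOREM 7.1.** *For every real algebraic number $\alpha>0$ there is a rational piece with one terminal, bandwidth less than $1200$ and no clique of size five, whose response is $[\alpha,\infty)$.*

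*Proof.* Let $\beta=1/\alpha$, and take $\Pi\in\mathbb Q[v]$ with $\Pi(\beta)=0<\Pi'(\beta)$. For a large integer $C$, the polynomial $P=\Pi+C\Pi^2$ has positive first and second derivatives at $\beta$. Put $J=\max\{3,\deg P\}$. For rational $\beta_0$ near $\beta$, we can write $P(\beta_0+s)$ in the form (3.1) as

$$P_1(s)+\varepsilon\sum_{p=3}^J(s^2+c_ps^p),\qquad\varepsilon=\frac{P''(\beta_0)}{2(J-2)}.$$

The coefficients are rational and stay bounded as $\beta_0\to\beta$. Hence one rational $\delta=\rho$ serves in the proof of Lemma 3.3 for all $\beta_0$ close to $\beta$.

Take $\delta$ so small that $P$ is increasing on $[\beta-2\delta,\beta+2\delta]$, and take $|\beta_0-\beta|<\delta$. Setting $\eta=0$ gives a bounded rational lift of $[\beta_0-\delta,\beta]$ of width $9$. Now apply Theorem 5.1. ∎

For more terminals we obtain a sufficient condition.

**THEOREM 7.2.** *Let $K=\{x\in\mathbb R^k_+\mid P_j(x)\le0,\ j=1,\dots,m\}$ be a convex corner, where each polynomial $P_j$ is affine or has positive definite Hessian on $K$. Then $K=K(A)$ for a piece $A$ of bandwidth less than $48(3k+17)$ with no clique of size five.*

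*Proof.* Apply Lemma 3.3 to the nonaffine $P_j$, one after another, at a point of $K$. This shows that the intersection of $K$ with a small box around the point has a bounded lift of width $k+8$. Finitely many such boxes cover $K$. By Lemma 3.1(b), $K$ has a bounded lift of width $3k+10$, and Theorem 5.1 applies. ∎

Without the bound on the width, second-order cone representations under curvature assumptions of this kind were obtained by Scheiderer [16].

Table 7.1 collects the results for two terminals. We do not know the least bandwidth which gives every response, beyond that it lies between $3$ and $1199$. We also do not know whether cliques of size three suffice.

**TABLE 7.1.** *Nonempty responses of pieces with two terminals.*

| Type of piece | Responses | Source |
|---|---|---|
| Chain | Of the form (2.1) | [9] |
| Triangle-free | Of the form (2.1) | [10] and section 2 |
| Pentadiagonal, $n\ge6$ | $K(A)$ has no boundary segment of negative slope | Theorem 6.1 |
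| Bandwidth less than 1200, cliques of size at most four | $K(A)$ ranges over all semialgebraic convex corners | Theorem 5.2 |
| Arbitrary | The same as in the previous row | Theorems 2.1 and 5.2 |
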